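\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eff}{\mathrm{eff}}
\newcommand{\bpi}{\bar{\pi}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A short proof of the semiparametric efficiency bound\\
under informative sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under informative sampling, the survey weights carry information about the
outcome, and Horvitz--Thompson weighting does not use all of it. Morikawa,
Terada and Kim found the efficient score in closed form for the root of an
estimating equation, a regression parameter, and the parameter of an outcome
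model. Their derivation goes through the operator equation of Rotnitzky and
Robins for nonignorable nonresponse. This note gives a short, self-contained
proof of all three results. It rests on one observation: a suitably augmented
Horvitz--Thompson function is the conditional expectation, given the observed
data, of the value it would take if the unit were sampled. Each formula then
follows by matching one moment. No operator equation or projection formula is
needed, and the weights may be unbounded.

\medskip\noindent
\emph{Keywords:} efficient score, Poisson sampling, semiparametric efficiency
bound, survey weight.
\end{abstract}

\section{Introduction}
\label{sec:1}

Survey data are often used to estimate a parameter of the model that generated
the population. If the inclusion probabilities remain related to the outcome
given the covariates, the design is informative and an unweighted analysis is
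generally biased. Weighting the estimating equation removes the bias
\citep{binder1983}, often at a considerable cost in variance. For regression,
\citet{magee1998}, \citet{pfeffermann1999} and \citet{kim2013} reduced this cost
by modifying the weights.

\citet{mtk} determined how far such improvements can go under Poisson sampling.
They treated the weight as a random variable that is seen only on sampled units.
Their main result, Theorem~3.1, gives the efficient score and the efficiency
bound for three types of parameter when the covariates are known for the whole
population. Its proof has three layers. The missing-data theory of
\citet{robins1994} and \citet{rotnitzky1997} reduces the problem to an operator
equation. The orthogonal nuisance tangent spaces of the complete-data models,
and the projections onto them, are then taken from the literature. Finally, the
equation is solved model by model.

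Several authors have simplified related calculations for data missing at random.
\citet{yu2006} reworked the general theory, \citet{chen2004} used optimal
estimating functions for a conditional mean model, and \citet{graham2011} and
\citet{hristache2011} passed to equivalent systems of moment restrictions. In
the present problem, selection depends on a weight that is itself missing for
unsampled units. For informative designs, \citet[Proposition~2]{mkc} recently
optimized over a family of estimating functions based on the sampled units alone,
and identified the optimum with a score from \citep{mtk}. We know of no proof of
the full theorem other than the original one.

This note gives a direct proof, with three simplifications. First, the
missing-data theory is replaced by one covariance identity, which is proved by a
single conditioning step. Second, the complete-data theory is replaced by one
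perturbation argument common to the three models. Third, little algebra remains.
In particular, the outcome model, which takes the longest calculation in
\citep{mtk}, reduces to a pointwise linear equation.

Verifying a candidate score, instead of constructing it, is an established method
\citep{newey1990}. The representation of scores as conditional expectations and
the use of bounded perturbations are also classical
\citep{bickel1998,vaart1998,tsiatis2006}. Our contribution is the short argument
that they yield for this design; the formulas are those of \citep{mtk}.

\section{Basic setup}
\label{sec:2}

\subsection{Notation}
\label{sec:2.1}

The population consists of $N$ independent copies of $L=(X,Y,W)$, with covariate
$X$, response $Y$ and weight $1\le W<\infty$. Units are selected independently,
and the sampling indicator $\delta$ satisfies $P(\delta=1\mid L)=1/W$. For each
unit we observe
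\[
O=(X,\delta,\delta Y,\delta W).
\]
This is Setting~1 of \citep{mtk}. The target $\theta\in\mathbb{R}^q$ is defined
by one of the following restrictions, and the law of $L$ is otherwise
unspecified:
\begin{itemize}
\item[(a)] $E\{U(\theta;X,Y)\}=0$, where $U$ has $q$ components and the equation
identifies $\theta$;
\item[(b)] $E(Y\mid X)=\mu(X;\theta)$;
\item[(c)] $Y$ has conditional density $f(y\mid X;\theta)$ given $X$.
\end{itemize}
All functions are evaluated at the true $\theta$. We write
$\varepsilon=Y-\mu(X;\theta)$, $\dot\mu=\partial\mu/\partial\theta$,
$J=-E(\partial U/\partial\theta^\top)$ and $v^{\otimes2}=vv^\top$, and $|v|$ is
the Euclidean norm.

Let $S_\theta$ be the complete-data score for $\theta$. A \emph{nuisance score}
is the score $g=g(L)$ of a smooth one-dimensional submodel along which the
restriction continues to hold at the true $\theta$. Differentiating the
restrictions gives, for every nuisance score $g$,
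\begin{equation}
\label{scores}
\begin{aligned}
&\text{(a)}\quad E(Ug)=0, && E(US_\theta^\top)=J;\\
&\text{(b)}\quad E(\varepsilon g\mid X)=0, && E(\varepsilon S_\theta\mid X)=\dot\mu;\\
&\text{(c)}\quad E(g\mid X,Y)=E(g\mid X),\qquad && E(S_\theta\mid X)=0.
\end{aligned}
\end{equation}
In (c), $S_\theta=\partial\log f(Y\mid X;\theta)/\partial\theta$ is a function of
$(X,Y)$.

\subsection{Efficient score}
\label{sec:2.2}

We use two general facts, which give the efficiency bound its meaning. First, a
submodel with complete-data score $g$ has observed-data score $E(g\mid O)$
\citep[Section~25.5]{vaart1998}. Since $E\{hE(g\mid O)\}=E(hg)$ for $h=h(O)$, the
orthogonal complement of the observed-data nuisance tangent space is
\[
\Lambda^\perp=\{h=h(O):\ E(h)=0,\ E(h^2)<\infty,\
E(hg)=0\text{ for every nuisance score }g\}.
\]
The efficient score $S_\eff$ is the componentwise projection of
$E(S_\theta\mid O)$ onto $\Lambda^\perp$. In other words, it is the unique vector
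with components in $\Lambda^\perp$ such that
\begin{equation}
\label{def}
E(hS_\eff)=E(hS_\theta)\qquad\text{for all }h\in\Lambda^\perp.
\end{equation}

Second, the influence function $\varphi$ of a regular asymptotically linear (RAL)
estimator has components in $\Lambda^\perp$ and satisfies
$E(\varphi S_\theta^\top)=I_q$ \citep[Theorem~4.2]{tsiatis2006}. By \eqref{def},
$E(\varphi S_\eff^\top)=I_q$. If $\mathcal I=E(S_\eff^{\otimes2})$ is
nonsingular, it follows that
\begin{equation}
\label{bound}
E(\varphi^{\otimes2})=\mathcal I^{-1}
+E\{(\varphi-\mathcal I^{-1}S_\eff)^{\otimes2}\}.
\end{equation}
Thus the asymptotic variance is at least $\mathcal I^{-1}$, with equality exactly
when $\varphi=\mathcal I^{-1}S_\eff$.

\section{Semiparametric efficiency bound}
\label{sec:3}

For $q$-vectors $D=D(X,Y)$ and $C=C(X)$, put
\begin{equation}
\label{TG}
T=\delta WD+(1-\delta W)C,\qquad G=C+W(D-C).
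\end{equation}
Here $T$ is the usual augmented Horvitz--Thompson function, which satisfies
$E(T\mid L)=D$. The complete-data function $G$ is obtained from it by setting
$\delta=1$. The key observation is that $T=E(G\mid O)$ when $C$ is suitably
chosen. We use it in the following form.

\begin{lem}
\label{lem.1}
Suppose that $E(W|D-C|\mid X)<\infty$ and
\begin{equation}
\label{balance}
E\{(W-1)(D-C)\mid X\}=0.
\end{equation}
Then, for every real function $h=h(O)$ with $E(|hT|\mid X)<\infty$,
\begin{equation}
\label{key}
E(hT\mid X)=E\{E(h\mid L)\,G\mid X\}.
\end{equation}
\end{lem}

By \eqref{key}, checking \eqref{def} for $T$ means comparing two complete-data
functions, $G$ and $S_\theta$, against the test functions $E(h\mid L)$. The next
lemma limits the form of these test functions. It is one inclusion in the
familiar description of the complete-data models \citep{tsiatis2006}, and we
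prove it directly.

\begin{lem}
\label{lem.2}
Assume B1 and B2 in Appendix~\ref{app:B}, and let $h\in\Lambda^\perp$. Then
$E(h\mid L)$ has the form $a^\top U$ with a constant vector $a$ in (a), the form
$a(X)\varepsilon$ in (b), and the form $a(X,Y)$ in (c).
\end{lem}

Only one moment of $G$ therefore matters. In (b) we need
$E(\varepsilon G\mid X)=\dot\mu$, in (c) we need $E(G\mid X,Y)=S_\theta$, and in
(a) a constant matrix has to be adjusted. Together with \eqref{balance}, these
requirements give the theorem. All proofs are in Appendix~\ref{app:A}.

\begin{thm}[Morikawa, Terada and Kim]
\label{thm.1}
Assume B1 and B2 in Appendix~\ref{app:B}. Define $T=\delta WD+(1-\delta W)C$ with
the following $D$ and $C$.
\begin{itemize}
\item[(a)] For the root of an estimating equation,
\[
D=U,\qquad C=\frac{E\{(W-1)U\mid X\}}{E(W-1\mid X)}.
\]
\item[(b)] For a regression parameter, $D=A(X)\varepsilon$ and
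\[
C=\left(w_0-\frac{w_1^2}{w_2}\right)^{-1}\frac{w_1}{w_2}\,\dot\mu,\qquad
A=\frac{w_1C+\dot\mu}{w_2},
\]
where $w_0=E(W-1\mid X)$, $w_1=E(W\varepsilon\mid X)$ and
$w_2=E(W\varepsilon^2\mid X)$.
\item[(c)] For the parameter of an outcome model, with $\bpi=1/E(W\mid X,Y)$,
\[
D=\bpi\left\{S_\theta-\frac{E(\bpi S_\theta\mid X)}{E(\bpi\mid X)}\right\}
+\left\{1-\frac{\bpi}{E(\bpi\mid X)}\right\}C,\qquad
C=\frac{E(\bpi S_\theta\mid X)}{E(\bpi\mid X)-1}.
\]
\end{itemize}
Where $P(W=1\mid X)=1$, the expressions for $C$ read $0/0$ and we set $C=0$.

Then $S_\eff=T$ in (b) and (c). In (a), $S_\eff=J^\top\Sigma^{-1}T$, where
$\Sigma=E(T^{\otimes2})$. In each case the efficiency bound for RAL estimators is
$\{E(S_\eff^{\otimes2})\}^{-1}$, provided that the inverse exists.
\end{thm}

\begin{rem}
In (a), \citet{mtk} drop the constant matrix, since it does not change the
estimating equation. It has to be kept in the variance bound, which is
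$J^{-1}\Sigma(J^{-1})^\top$. For example, if $W=1$ and $U=Y-\theta$, the bound is
$\mathrm{var}(Y)$, whereas $\Sigma^{-1}$ is its reciprocal.
\end{rem}

\begin{rem}
In (c), the requirement $E(G\mid X,Y)=S_\theta$ is the pointwise equation
$C+(D-C)/\bpi=S_\theta$. Accordingly, the expression for $D$ in the theorem
collapses to
\begin{equation}
\label{convex}
D=\bpi S_\theta+(1-\bpi)C,
\end{equation}
and $C$ is the function of $X$ that makes $E(D\mid X)=0$. This also explains why
$1/E(W\mid X,Y)$ appears in place of the inclusion probability
$E(1/W\mid X,Y)$: the function $G$ is affine in $W$.
\end{rem}

\begin{rem}
The function $G$ occurs in \citep[equation~(3.4)]{mtk} as the argument of the
projection in the operator equation. For data missing at random, the counterpart
of $D\mapsto G$ is the inverse of the information operator of \citet{robins1994};
see \citet{chiba2026} for a recent use of that operator in noninformative
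surveys. Because \eqref{key} verifies the definition \eqref{def} directly, we do
not need to describe all of $\Lambda^\perp$, to project onto an augmentation
space, to find the complete-data efficient score, or to show that an operator
equation has a unique solution. Nor does $G$ have to be square integrable. This
matters for heavy-tailed weights. If $1/W$ given $(X,Y)$ has a beta distribution
with first parameter in $(1,2]$, then $E(W^2\mid X,Y)=\infty$, but part (c) still
applies.
\end{rem}

\section{Conclusion}
\label{sec:4}

The three efficient scores of \citet{mtk} come from one rule. Set $\delta=1$ in
the augmented Horvitz--Thompson function, choose the augmentation by
\eqref{balance}, and match the resulting function to the complete-data score in
the moment that the model restricts. This note has concerned the efficiency bound
only. The adaptive estimators that attain it, and the variants in which
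covariates are unavailable outside the sample, are treated in \citep{mtk}.

\appendix

\section{Technical Proofs}
\label{app:A}

\noindent\textbf{Proof of Lemma \ref{lem.1}.}
By \eqref{TG}, $G-T=(1-\delta)W(D-C)$. When $\delta=0$ only $X$ is observed, so
that $h$ equals some function $h_0(X)$ there. Since $E\{(1-\delta)W\mid L\}=W-1$,
\[
E\{h(G-T)\mid X\}=h_0(X)\,E\{(W-1)(D-C)\mid X\}=0,
\]
and the expectation converges absolutely. Hence $E(hT\mid X)=E(hG\mid X)$. This
is \eqref{key}, because $G$ is a function of $L$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem.2}.}
Let $(\rho,V)$ be $(U,\text{a constant})$ in (a), $(\varepsilon,X)$ in (b), and
$(1,(X,Y))$ in (c). We must show that $E(h\mid L)=a(V)^\top\rho$.

Suppose that $g(L)$ is bounded and $E(\rho g\mid V)=0$. For small $|t|$, multiply
the law of $L$ by $(1+tg)/\{1+tE(g)\}$. This preserves $E(U)=0$ in (a),
$E(\varepsilon\mid X)=0$ in (b), and the law of $(X,Y)$ in (c). So $g-E(g)$ is a
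nuisance score, and $E(hg)=0$.

Put $u=\rho/|\rho|$, with $u=0$ when $\rho=0$, and $M=E(\rho u^\top\mid V)$. The
matrix $M$ is symmetric, and it is finite and positive definite by B2. For any
bounded $k(L)$, the function
\[
g=k-u^\top M^{-1}E(\rho k\mid V)
\]
satisfies $E(\rho g\mid V)=0$. It is bounded, because $M^{-1}E(\rho k\mid V)$ is
constant in (a) and is at most $\sup|k|$ in absolute value in (b) and (c), where
$M=E(|\rho|\mid V)$. Let $a(V)=M^{-1}E(hu\mid V)$. Then $a^\top\rho$ is
integrable, since $a$ is constant in (a) and $E|a\rho|\le E|h|$ in (b) and (c).
Therefore
\[
0=E(hg)=E\{k\,(h-a^\top\rho)\}.
\]
As $k$ is arbitrary, $E(h\mid L)=a^\top\rho$. \qed

\bigskip
In each part of the theorem, B1 and B2 give $E(W|D-C|\mid X)<\infty$; in (c) this
uses $D-C=\bpi(S_\theta-C)$, which is shown below. The function $T$ is square
integrable, by B2 in (a) and by the last paragraph of this appendix in (b) and
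(c). Since $E(T\mid L)=D$, its components lie in $\Lambda^\perp$ as soon as
\begin{equation}
\label{orth}
E(D)=0\quad\text{and}\quad E(Dg)=0\text{ for every nuisance score }g.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm.1}(a).}
Condition \eqref{balance} is the definition of $C$, and \eqref{orth} follows from
$E(U)=0$ and \eqref{scores}. The matrix $\Sigma$ is nonsingular, because it
dominates $E(U^{\otimes2})$. Let $h\in\Lambda^\perp$. By Lemma~\ref{lem.2},
$E(h\mid L)=a^\top U=E(a^\top T\mid L)$. Lemma~\ref{lem.1}, applied to
$h-a^\top T$, gives $E(hT)=\Sigma a$. Hence
\[
E(hJ^\top\Sigma^{-1}T)=J^\top a=E(S_\theta U^\top)a=E(hS_\theta),
\]
which is \eqref{def}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm.1}(b).}
As in \citep{mtk}, the Cauchy--Schwarz inequality applied to
$w_1=E\{(W-1)\varepsilon\mid X\}$ gives
$w_1^2\le w_0\{w_2-E(\varepsilon^2\mid X)\}$. So $C$ is well defined where
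$w_0>0$, and $w_1=0$ where $w_0=0$. In both cases the stated $A$ and $C$ satisfy
\[
w_1A-w_0C=0,\qquad w_2A-w_1C=\dot\mu.
\]
The first equation is \eqref{balance}, and the second is
$E(\varepsilon G\mid X)=\dot\mu$. Since $D=A(X)\varepsilon$, \eqref{orth} follows
from $E(\varepsilon\mid X)=0$ and \eqref{scores}. If $E(h^2\mid X)<\infty$ and
$E(h\mid L)=a(X)\varepsilon$, then Lemma~\ref{lem.1} and \eqref{scores} give
\begin{equation}
\label{matchb}
E(hT\mid X)=a(X)E(\varepsilon G\mid X)=a(X)E(\varepsilon S_\theta\mid X)
=E(hS_\theta\mid X).
\end{equation}
By Lemma~\ref{lem.2} this covers every $h\in\Lambda^\perp$, and \eqref{def}
follows. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm.1}(c).}
By the definition of $C$, we have $E(\bpi S_\theta\mid X)=\{E(\bpi\mid X)-1\}C$.
Substitution gives \eqref{convex} and $E(D\mid X)=0$. Thus
$G=C+W\bpi(S_\theta-C)$, and so
\[
E(G\mid X,Y)=S_\theta.
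\]
The left side of \eqref{balance} equals $E(G-D\mid X)=E(S_\theta\mid X)=0$. By
\eqref{scores}, $E(Dg)=E\{D\,E(g\mid X)\}=0$, so \eqref{orth} holds. If
$E(h^2\mid X)<\infty$ and $E(h\mid L)=a(X,Y)$, then Lemma~\ref{lem.1} gives
\begin{equation}
\label{matchc}
E(hT\mid X)=E\{a(X,Y)G\mid X\}=E\{a(X,Y)S_\theta\mid X\}=E(hS_\theta\mid X).
\end{equation}
By Lemma~\ref{lem.2} this covers every $h\in\Lambda^\perp$, and \eqref{def}
follows. \qed

\bigskip
\noindent\textbf{Square integrability in (b) and (c).}
We have $E(|T-C|^2\mid X)=E(W|D-C|^2\mid X)$. This is finite by B2 in (b), and it
equals $E(\bpi|S_\theta-C|^2\mid X)<\infty$ in (c). Hence
$E(|T|^2\mid X)<\infty$, which is the only integrability of $T$ used in
\eqref{matchb} and \eqref{matchc}. These identities apply to each component
$h=T_j$, because $E(T_j\mid L)=D_j$ has the required form. They give
$E(T_j^2\mid X)=E(T_jS_{\theta,j}\mid X)$. By the Cauchy--Schwarz inequality,
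$E(T_j^2\mid X)\le E(S_{\theta,j}^2\mid X)$, and so
$E|T|^2\le E|S_\theta|^2<\infty$. \qed

\section{Regularity conditions}
\label{app:B}

Theorem~3.1 of \citep{mtk} is stated without explicit regularity conditions. The
conditions below spell out the usual convention on submodels and ensure that the
quantities in the theorem are defined. They do not bound the inclusion
probabilities away from zero or one.

\begin{itemize}
\item[B1.] Smooth submodels are those that are differentiable in quadratic mean
and along which the restriction defining $\theta$ can be differentiated under the
integral sign, and $S_\theta$ is the score of such a submodel indexed by
$\theta$. Thus $S_\theta$ and the nuisance scores have mean zero and finite
variance and satisfy \eqref{scores}.

\item[B2.] The following hold, almost surely where applicable.
\begin{itemize}
\item[(a)] $E(W\mid X)$, $E(W|U|\mid X)$ and $E|T|^2$ are finite, and
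$E(U^{\otimes2})$ is nonsingular.
\item[(b)] $E(W\mid X)$ and $E(W\varepsilon^2\mid X)$ are finite, and
$E(\varepsilon^2\mid X)>0$.
\item[(c)] $E(W\mid X,Y)$ is finite.
\end{itemize}
\end{itemize}

\end{document}
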